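# The Price of Truthful Learning from an Unknown Population of Biased Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central system wants to deploy the average of $N$ agents' local models. It cannot use payments, and each agent wants the deployed model to be close to his own. Existing truthful schemes for this problem either assume that the distribution of local models is known, or fail to converge to the average. We let the distribution be unknown, with a density drawn from a common nonparametric prior: a truncated stationary Gaussian field of smoothness $s$ in dimension $d$. For every $s>0$ and $d\ge1$, we prove that the least mean square error of any payment-free mechanism, in any Bayesian equilibrium, is
$$\Theta\big(N^{-d/(2s+d)}\big).$$
Thus the average can be learned, and a smoother population makes it harder to learn. More generally, the optimal error is the reciprocal of the number of Fourier coefficients of the density that stand out from the sampling noise, up to constants. We attain this rate with an exactly truthful SHrink-on-AgREement (SHARE) mechanism. We also prove that the error stays bounded away from zero for every dominant-strategy mechanism. With finitely many local models and a smooth prior under which averaging is manipulable, it stays bounded away from zero for every mechanism.

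**CCS CONCEPTS:** Theory of computation → Algorithmic mechanism design; Multi-agent learning.

**KEYWORDS:** Truthful learning, Mechanism design without money, Nonparametric rates, Peer prediction.

## 1 INTRODUCTION

When a system averages the local models of many agents, each agent gains by exaggerating how his model differs from the others. Hao and Duan [11] ask how well the system can learn the average without payments. Their PAID mechanism asks each agent for an interval containing his parameter. For uniform parameters with a common mean, its error is less than a quarter of the error of ignoring all reports.

That analysis takes the agents' distributions as known, and its extension to erroneous beliefs keeps their means known. Ignoring the reports then already gives error $O(1/N)$. In practice a system consults its agents because it does not know the population. The average then remains uncertain however large $N$ is, and it is unclear whether a truthful mechanism can even be consistent.

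In the literature without money, the evidence is mostly negative. Kawamura [14] shows that under cheap talk, exaggeration prevents a decision maker from identifying an unknown preference distribution, even with arbitrarily large samples. Dominant-strategy rules on the line are generalized medians [18], whose error in estimating a mean is studied by Caragiannis *et al.* [4]. Recent results in higher dimensions concern coordinate-wise medians and their randomizations [2, 12]. Positive results in collaborative learning use payments [5, 15] or give different outputs to different agents [6].

Another stream of work exploits correlation. An unknown population makes the agents' parameters correlated, and payments that compare reports can then elicit them [7, 17]. Without payments, correlation can reduce what is implementable [13]. The closest positive result is due to Gerardi *et al.* [8]. With finitely many states, they occasionally select one expert, compare his report with the others, and reward him through the decision. When the target is an average, however, every agent has influence of order $1/N$. Offsetting it by rewarding one random agent would require a constant distortion with constant probability.

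This leaves two questions.

- *Q1. Can a system without payments consistently learn the average model of an unknown population of biased agents?*
- *Q2. If it can, what is the best rate over all mechanisms, and what determines it?*

Our main results are as follows.

- *The optimal rate.* For the priors of Section 2, the least truthful error is $\Theta(1/D_N)$, where $D_N$ counts the Fourier coefficients of the density whose prior variance parameter is at least $1/N$ (Theorem 2.3). At smoothness $s$ this is $N^{-d/(2s+d)}$. The lower bound covers randomized, multi-round and mediated mechanisms with full commitment. To our knowledge, neither consistency nor a rate was previously known for such a population.
- *A mechanism that rewards all agents at once.* SHARE moves the global model slightly toward the prior mean when the reports agree more than expected at a fine scale. One shift of size $D_N^{-1/2}$ supplies the incentives of all $N$ agents. Each agent sends only his parameter, and truth is his unique best response.
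- *Limits of other approaches.* Dominant-strategy mechanisms are inconsistent. Mechanisms that treat each dimension separately, as suggested in [11], have error $\Omega(D_N^{-1/d})$. With finitely many possible parameters and a smooth prior under which averaging is manipulable, every mechanism is inconsistent.

We borrow several ideas. Rewarding agreement comes from [7, 17], and paying through the decision comes from [8]. Output variance serves as a transfer under quadratic loss in, for example, [10]. Our agreement statistic is a projection estimator of a quadratic functional, as in [16]. The lower bound combines the aggregation of individual influences [1] with the integration by parts behind the van Trees inequality [9].

Section 2 gives the model and the main theorem. Section 3 examines two benchmarks. Section 4 constructs SHARE, and Section 5 shows that its rate is optimal. Section 6 treats finitely many local models, and Section 7 concludes. All proofs are in the appendices.

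## 2 SYSTEM MODEL & PROBLEM OVERVIEW

### 2.1 System Model of Learning from an Unknown Population

Let $Q=[-\frac12,\frac12]^d$. Write $t^{(l)}$ for the $l$-th coordinate of $t$ and $\mathbf e_l$ for the $l$-th unit vector. Learning has two stages.

- Stage I: A density $f$ on $Q$ is drawn from a common prior $\Pi$, and nobody observes it. Given $f$, the local models $\theta_1,\dots,\theta_N$ are independent with density $f$. Agent $i$ observes $\theta_i$ and reports $r_i\in Q$.
- Stage II: The system deploys a global model $x\in Q$, using a possibly randomized rule announced in advance.

Agent $i$ has loss $|\theta_i-x|^2$. As in [11], the system's mean square error (MSE) is
$$L=\mathbb E\Big|x-\sum_i w_i\theta_i\Big|^2 .$$
The weights are nonnegative, sum to one and satisfy $\sum_iw_i^2=O(1/N)$. Put $\mu(f)=\int_Q tf(t)\,dt$ and $\mathcal E=\mathbb E|x-\mu(f)|^2$. The triangle inequality gives
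$$|\sqrt L-\sqrt{\mathcal E}|=O(N^{-1/2}),\tag{1}$$
so it suffices to study $\mathcal E$.

Our prior perturbs the uniform population of [11] by a Gaussian field, truncated so that the density stays positive. Let $\phi_k(t)=e^{2\pi\mathrm i k\cdot t}$ and $\hat f_k=\int_Qf\phi_{-k}$ for $k\in\mathbb Z^d$. Fix a nonincreasing function $v:[1,\infty)\to(0,\infty)$ such that, for some $0<s\le s'$ and $C\ge1$,
$$C^{-1}(t/u)^{2s'+d}\le v(u)/v(t)\le C(t/u)^{2s+d},\qquad 1\le t\le u.\tag{2}$$
The main example is the Matérn spectrum of smoothness $s$, for which $v(t)$ has order $t^{-2s-d}$.

**Definition 2.1 (Population Prior).** Under a measure $\Gamma$, let $Z=\sum_{k\ne0}\hat Z_k\phi_k$. The coefficients are circular complex Gaussians with $\mathbb E|\hat Z_k|^2=a_k^2:=v(|k|)$, independent except that $\hat Z_{-k}=\overline{\hat Z_k}$. The *shell* $Z_j$, $j\ge0$, is the part with $2^j\le|k|_\infty<2^{j+1}$. Put
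$$\omega(t)=\min\{1,(2-2t)_+\},\qquad \Omega=\prod_{j\ge0}\omega\big(4(j+1)^2\|Z_j\|_\infty\big).$$
The prior $\Pi$ is the law of $f=1+Z$ under $\Omega^2\,d\Gamma/\mathbb E_\Gamma\Omega^2$.

We use $\lesssim$ and $\asymp$ for bounds with constants independent of $N$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. Throughout, $N$ is sufficiently large. Put $\alpha_k=\mathbb E_\Pi|\hat f_k|^2$.

**Lemma 2.2.** *The prior is well defined and has the following properties.*

1. *Its density with respect to $\Gamma$ is bounded. Almost surely $f$ is continuous, $\int f=1$, $\frac12\le f\le\frac32$, and $|\mu(f)|^2\le\frac1{48}$.*
2. *The shells are independent. The law of each is invariant under a change of sign, translations modulo $\mathbb Z^d$, and reflections and permutations of coordinates.*
3. *For every $q$, $\Gamma\big(4(j+1)^2\|Z_j\|_\infty\ge\frac12\big)\lesssim2^{-jq}$. For $k\ne0$, we have $0<\alpha_k\lesssim a_k^2$ and $|\alpha_k/a_k^2-1|\lesssim|k|^{-q}$.*

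In particular $\mathbb Ef(\theta)=1$, so an agent of type $\theta$ has posterior $f(\theta)\Pi(df)$. Translation invariance gives $\mathbb E\hat f_k\overline{\hat f_{k'}}=0$ for $k\ne k'$.

### 2.2 Bayesian Game Formulation and Main Theorem

We ask for two properties.

- *Truthfulness.* For each agent and each type $\theta$, reporting $\theta$ minimizes his expected loss when the others report truthfully.
- *Efficiency.* The MSE is as small as possible.

Let $L_N^*$ be the infimum of $L$ over truthful mechanisms. By the revelation principle, our lower bounds also apply to every Bayesian equilibrium of every protocol with outcomes in $Q$. Define the *effective dimension*
$$D_N=\#\{k\ne0:\ a_k^2\ge1/N\}.$$

**Theorem 2.3.** *For every $d\ge1$ and every prior in Definition 2.1,*
$$L_N^*\asymp 1/D_N.$$
*In particular, if $v(t)\asymp t^{-2s-d}$ with $s>0$, then $L_N^*\asymp N^{-d/(2s+d)}$.*

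The classical squared error for estimating an $s$-smooth density from honest samples is $N^{-2s/(2s+d)}$. The two rates multiply to $1/N$. Fine structure makes a density hard to estimate, but it also gives an agent something to say that his peers can confirm.

From now on, $K=2^J$ is the largest power of two with $v(K)\ge1/N$, and $D=K^d$. By (2),
$$v(K)\asymp\frac1N,\qquad D_N\asymp D,\qquad\sum_{|k|>K}a_k^2\lesssim\frac DN,\qquad N^{\frac1{2s'+d}}\lesssim K\lesssim N^{\frac1{2s+d}}.\tag{3}$$
In particular $D=o(N)$.

## 3 TWO BENCHMARK SCHEMES: PAID AND PRIOR-FREE RULES

### 3.1 Benchmark 1: PAID

Each $\theta_i$ is marginally uniform, so the system might run PAID in each coordinate with this belief.

**Lemma 3.1.** *With equal weights and any common number of sub-intervals, this scheme has $L\gtrsim1$, even if all agents obey it.*

As $N$ grows, the partition collapses to a vote on the sign of each coordinate. The result of that vote does not determine $\mu(f)$.

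### 3.2 Benchmark 2: Medians and Other Prior-Free Rules

Call a direct mechanism *prior-free* if, for $\Pi$-almost every $f$, it is truthful when the parameters are known to be independent with density $f$. The weighted median is prior-free. So is every randomized mechanism in which truth is a dominant strategy in expectation.

**Proposition 3.2.** *Every prior-free mechanism has $L\gtrsim1$.*

A consistent mechanism must therefore use what an agent's parameter tells him about the others.

## 4 OUR NEW MECHANISM DESIGN: SHARE

### 4.1 Introduction of the SHARE Mechanism

An agent of type $\theta$ expects a slight excess of peers near $\theta$. We measure this excess using about $D$ frequencies, each with signal comparable to its sampling noise. The normalized measurement fluctuates by only $D^{-1/2}$. Yet a report far from the truth lowers its expectation by order $1/N$, which is the order of the gain from exaggeration.

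To turn this score into a reward, we shrink the global model toward the prior mean in proportion to it. On average all types value this equally, to first order. The cost to the system is the square of the shift.

Define the frequency sets
$$\mathcal B=\{k:\tfrac54K\le|k^{(l)}|<\tfrac32K\text{ for all }l\},\qquad\mathcal M=\{\nu\mathbf e_l:\nu\in\mathbb Z,\ |\nu|\le K/4,\ l\le d\}.$$
Every frequency in $\mathcal B+\mathcal M$ lies in shell $J$. For $m\in\mathcal M$, put $\delta_m=\mathbf 1_{m=0}$ and
$$T_m(t,t')=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\frac{\phi_{-k-m}(t)\phi_k(t')}{\alpha_k},\qquad\kappa(u)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\phi_k(u).$$
These functions are periodic, so we also need a periodic substitute for the identity map $\mathrm{id}$ on $[-\frac12,\frac12]$.

**Lemma 4.1.** *There is an odd real trigonometric polynomial $\sigma$ of degree at most $K/8$ with the following properties.*

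1. *$\|\sigma\|_\infty\lesssim1$, $\|\sigma-\mathrm{id}\|_{L^1}\to0$, and $\sum_{\nu\ne0}v(|\nu|)\,|\hat\sigma_\nu-\widehat{\mathrm{id}}_\nu|^2\lesssim1/D$.*
2. *Let $\lambda$ be an odd real trigonometric polynomial of degree at most $K/8$ with $\|\lambda\|_\infty\le\|\sigma\|_\infty$. Put $g(t)=-2(t-\lambda(t))\sigma'(t)$. Then $\sum_{\nu\ne0}|\hat g_\nu|/|\nu|\lesssim1$, and $g-\sum_{0<|\nu|\le K/4}\hat g_\nu\phi_\nu$ is negligible in $C^1[-\frac12,\frac12]$.*

We apply $\sigma$ to vectors coordinate by coordinate. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac18,\infty)$. The real coefficients $c_m=c_{-m}$ below are chosen in Section 4.2.

**Definition 4.2 (SHrink-on-AgREement Mechanism SHARE).**

- Step 1: Secretly choose uniformly random disjoint groups $G_1,\dots,G_4$ of $n=\lfloor N/4\rfloor$ agents. From the reports compute
$$y=\frac1n\sum_{i\in G_1}\sigma(r_i),\qquad V=\frac1n\sum_{i\in G_2}\sin(2\pi r_i^{(1)}),\qquad U_m=\frac1{n^2}\sum_{i\in G_3}\sum_{j\in G_4}T_m(r_i,r_j)-\delta_m,$$
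$$U=\sum_{m\in\mathcal M}c_mU_m,\qquad W=\Big(\sum_m|c_m|\Big)\sum_m|c_m||U_m|^2 .$$
- Step 2: With probability $\zeta(|y|^2+W)$, set $x=y+z\mathbf e_1$, where $z\in\{\pm\sqrt W\}$ is random with mean $-VU$. Otherwise set $x=0$.
- Step 3: With probability $1/N$, discard this $x$ and choose an agent $i$ uniformly. With probability $\frac12$ set $x=r_i$. Otherwise use a fair sign and set
$$x=b^*(r_i)\pm\Big(\tfrac1{16}+2r_i\cdot b^*(r_i)-|b^*(r_i)|^2\Big)^{1/2}\mathbf e_1 .$$

Here $b^*$ is determined by Steps 1–2. Let $\Lambda(\theta,r)$ be $N$ times the expected loss from those two steps, for an agent of type $\theta$ who reports $r$ against truthful peers. Then
$$b(\theta)=\nabla_r\Lambda(\theta,r)\big|_{r=\theta},\qquad b^*=-(N-1)b.$$

Since $U_{-m}=\overline{U_m}$, the statistic $U$ is real. Cauchy–Schwarz gives $|VU|\le\sqrt W$, so the lottery in Step 2 exists. Its output lies in $Q$, because $|y|+\sqrt W\le\frac12$ whenever $\zeta(|y|^2+W)>0$. We show below that $b^*$ is negligible, so Step 3 is also feasible.

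### 4.2 Choice of Coefficients and Exact Truthfulness

The coefficient $c_0$ deters large lies. The other coefficients cancel the first-order gain from small lies, and Step 3 removes the negligible remainder. Put
$$\lambda(t)=\frac{\sigma(t)}n+\Big(1-\frac1n\Big)\sum_{\nu\ne0}\alpha_{\nu\mathbf e_1}\hat\sigma_\nu\phi_\nu(t).$$
This is the expectation of $y^{(l)}$ for a truthful member of $G_1$ with $\theta^{(l)}=t$. Hence it satisfies the hypotheses of Lemma 4.1(2). Let $g$ be the function given there.

Let $\beta=2\mathbb E[y^{(1)}V]$ under truthful reporting. For $m\in\mathcal M\setminus\{0\}$, define $\gamma_m$ by
$$\gamma_mm=m-\frac1{|\mathcal B|}\sum_{k\in\mathcal B}k\,\frac{\alpha_{k+m}}{\alpha_k}.\tag{4}$$
For a constant $A\ge1$, set
$$c_0=A,\qquad c_{-\nu\mathbf e_l}=\frac{\hat g_\nu}{2\pi\mathrm i\,\nu\beta\gamma_{\nu\mathbf e_l}}\quad(0<|\nu|\le K/4).\tag{5}$$

**Lemma 4.3.** *We have $\beta\asymp1$. Equation (4) defines scalars $\gamma_m=\gamma_{-m}\ge\frac12$. The coefficients (5) are real and even, and $\sum_{m\ne0}|c_m|\lesssim1$ independently of $A$.*

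**Proposition 4.4.** *There is a constant $C_0$, independent of $A$, such that for $N\ge N_0(A)$,*
$$\Lambda(\theta,r)=\Lambda_0(\theta)-2\beta A\,\kappa(r-\theta)+R(\theta,r).$$
*Here $R(\theta,\cdot)$ is periodic, $|R|\le C_0$, and $\|\nabla_r^2R\|\le C_0K^2$. Moreover, $b$ is negligible in $C^1(Q)$.*

The function $\kappa$ has a peak of width $1/K$ at zero. A large constant $A$ therefore dominates $R$ at every scale.

**Proposition 4.5.** *For a sufficiently large constant $A$ and all large $N$, SHARE is truthful. Reporting $r$ in place of $\theta$ raises an agent's expected loss by at least $|r-\theta|^2/(4N^2)$.*

## 5 SHARE PERFORMANCE ANALYSIS AND COMPARISON WITH ALL MECHANISMS

### 5.1 The Error of SHARE

**Proposition 5.1.** *SHARE has $\mathcal E\lesssim1/D$.*

Its error therefore tends to zero at a polynomial rate, while both benchmarks have constant error.

### 5.2 A Matching Lower Bound

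Under plain averaging, some lie is profitable. A truthful mechanism must respond to that lie differently from the average. The next lemma bounds how differently an accurate mechanism can respond.

For a fixed polynomial $F$ on $Q$ and any mechanism, let $\bar F(r_1,\dots,r_N)$ be the expectation of $F(x)$ given the reports. Put
$$\Phi_F(f)=\int\bar F(t_1,\dots,t_N)\prod_if(t_i)\,dt,\qquad\Psi_F(f)=\Phi_F(f)-F(\mu(f)).$$
These are polynomials in $f$. We write $\partial_h$ for the derivative at $f$ in direction $h$.

**Lemma 5.2.** *Let $h=h(f)$ be a real function with $\int h=0$. Suppose each $\hat h_k$ is an affine function of $Z$ and $\mathbb E_\Gamma|\hat h_k|^2\lesssim a_k^2$. Define*
$$\mathcal I(h)=1+\sum_{k\ne0}\min\{N,a_k^{-2}\}\,\mathbb E_\Gamma|\hat h_k|^2 .$$
*Then every mechanism satisfies*
$$|\mathbb E_\Pi\,\partial_h\Psi_F|^2\lesssim(\mathcal E+1/N)\,\mathcal I(h).$$

The quantity $\mathcal I(h)$ measures how detectable the change $h$ is. Prior uncertainty hides it at low frequencies, and sampling noise hides it at high frequencies.

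Call a mechanism *coordinate-wise* if, for each $l$, the law of $x^{(l)}$ depends only on the $l$-th coordinates of the reports.

**Proposition 5.3.** *Every truthful mechanism has $\mathcal E\gtrsim1/D$. Every truthful coordinate-wise mechanism has $\mathcal E\gtrsim D^{-1/d}$.*

Propositions 4.5, 5.1 and 5.3, together with (1) and (3), prove Theorem 2.3. For $d\ge2$ they also show that treating dimensions separately loses a polynomial factor, although the loss is a sum over dimensions.

## 6 EXTENSION TO FINITELY MANY LOCAL MODELS

Suppose now that the local models take values $t_1,\dots,t_M\in Q$, with unknown probabilities $p$ and mean $\mu(p)=\sum_ap_at_a$. Call the prior *smooth* if its density on the simplex is the square of a Lipschitz function that vanishes on the boundary. Dirichlet priors with all parameters at least $3$ are smooth.

**Proposition 6.1.** *Suppose the prior is smooth and, for some types $a$ and $a'$,*
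$$\mathbb E\big[p_a\,(t_a-\mu(p))\cdot(t_{a'}-t_a)\big]>0.\tag{6}$$
*Then there is $c>0$ such that, for every $N$, every truthful mechanism has $\mathcal E\ge c$.*

Condition (6) says that in a large population, type $a$ gains by reporting $a'$ to the averaging rule. For a Dirichlet prior, $t_a-\mathbb E[\mu\mid\theta_i=t_a]$ is a positive multiple of $t_a-\mathbb E\mu$. So (6) holds whenever $d=1$ and $M\ge4$: some interior type differs from $\mathbb E\mu$ and can exaggerate.

The inconsistency that Kawamura [14] found for cheap talk therefore persists under full commitment. A finite type space leaves the system only boundedly many features against which to check reports.

## 7 CONCLUSION

We determined the optimal rate at which a system without payments can learn the average model of an unknown population, for truncated stationary Gaussian priors of every smoothness and dimension. The rate is the reciprocal of the prior's effective dimension. SHARE attains it with exact truthfulness, and no protocol improves its order.

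The construction uses a known, translation-invariant prior, and we do not claim that its truthful equilibrium is unique. Propositions 3.2 and 6.1 show that some use of the prior, and some assumption on it, are necessary. The sharp constant and the rate for non-stationary priors remain open.

## A STANDARD TOOLS AND PROOF OF LEMMA 2.2

We use the following facts [3, 19] for each fixed $q\ge2$. For a random variable, $\|\cdot\|_q$ denotes its $L^q$ norm.

- **(T1)** A trigonometric polynomial $P$ of degree at most $k\ge1$ in each variable satisfies $\|\nabla P\|_\infty\lesssim k\|P\|_\infty$ (Bernstein) and $\|P\|_\infty^q\lesssim k^d\int_Q|P|^q$ (Nikolskii).
- **(T2)** A polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $\|Y\|_q\lesssim\|Y\|_2$.
- **(T3)** The centered average of $n$ independent copies of $Y$ has $L^q$ norm $\lesssim n^{-1/2}\|Y\|_q$. This norm is also $\lesssim n^{-1/2}\|Y\|_2+n^{-1}\|Y\|_\infty$.

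Under $\Gamma$, the variable $Z_j(t)$ is Gaussian with variance $\lesssim2^{-2js}$. By (T1), $\mathbb E_\Gamma\|Z_j\|_\infty^q\lesssim2^{j(d-sq)}$ for every $q\ge2$. Markov's inequality gives the probability bound in part 3.

The squared factors of $\Omega$ are independent. Each has positive expectation, and the differences of these expectations from one are summable. Hence $\mathbb E_\Gamma\Omega^2>0$, the density $d\Pi/d\Gamma$ is bounded, and the shells stay independent.

Each listed symmetry preserves the Gaussian law of a shell and its supremum norm. This proves part 2.

The reweighting factor of shell $j$ equals one outside an event of probability $O(2^{-jq})$ for every $q$. Cauchy–Schwarz then gives the estimates for $\alpha_k$. Also $\alpha_k>0$, since each shell has positive density near zero.

On $\{\Omega>0\}$ we have $\sum_j\|Z_j\|_\infty\le\pi^2/24<\frac12$. Finally, the functions $\sqrt{12}\,t^{(l)}$ are orthonormal and have mean zero. Bessel's inequality gives $|\mu(f)|^2\le\frac1{12}\int(f-1)^2\le\frac1{48}$. ∎

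## B PROOF OF LEMMA 3.1

With one sub-interval, the output is $0$ and $\mathcal E=\mathbb E|\mu|^2>0$.

Otherwise, equation (8) of [11] says that each interior boundary equals the sum of its two neighbors divided by $4N-2$. All interior boundaries therefore lie within $1/(4N-2)$ of zero. Thus $x^{(l)}$ converges in $L^2$ to $\frac14\int\operatorname{sign}(t^{(l)})f(t)\,dt$. Writing $e=\frac14\operatorname{sign}-\mathrm{id}$, we get
$$\mathcal E\to d\sum_{\nu\ne0}\alpha_{\nu\mathbf e_1}|\hat e_\nu|^2>0.$$
Now apply (1). ∎

## C PROOF OF LEMMA 4.1

Put $\eta=K^{-d/(2s+d)}$. Then $\eta\to0$, and $K\eta$ grows at least as a positive power of $N$.

Fix an integer $P\ge s+d/2$. Choose a smooth $\chi$ on $[0,\infty)$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $\int u^j\chi(u)\,du=0$ for $0\le j\le P$. To obtain one, subtract from any cutoff a function in $C_c^\infty(\frac12,1)$ with the same $P+1$ moments. Define
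$$\sigma_0(t)=t\Big(1-\chi\big((\tfrac12-|t|)/\eta\big)\Big),\qquad|t|\le\tfrac12.$$
This function is odd and vanishes near $\pm\frac12$. It equals $t$ outside $E=\{|t|\ge\frac12-\eta\}$, and its $j$-th derivative is $O(\eta^{-j})$.

Both $\sigma_0$ and $t\sigma_0'(t)$ extend to smooth periodic functions. Their Fourier coefficients are $O(\eta^{-1}(\eta|\nu|)^{-j})$ for every $j$. Their tails beyond degree $K/8$, or any higher degree, are therefore negligible in $C^2$. Let $\sigma$ be the partial Fourier sum of $\sigma_0$ of degree $K/8$.

*Part 1.* The first two claims are immediate. The $\nu$-th coefficient of $\mathrm{id}-\sigma_0$ has modulus at most
$$2\eta\Big|\int_0^1(\tfrac12-\eta u)\chi(u)e^{2\pi\mathrm i\nu\eta u}\,du\Big|\lesssim\eta\min\{1,(\eta|\nu|)^P\},$$
by Taylor's theorem and the vanishing moments. Since $v(|\nu|)\lesssim|\nu|^{-2s-d}$, the weighted sum of squares is $\lesssim\eta^{2s+d+1}\le1/D$. Passing from $\sigma_0$ to $\sigma$ makes a negligible change.

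*Part 2.* The function $g$ is odd, so $\hat g_0=0$. Write
$$g=-2t\sigma_0'+2\lambda\sigma'-2t(\sigma-\sigma_0)'.$$
The first term has a negligible tail. The second has degree at most $K/4$. The third is negligible in $C^1[-\frac12,\frac12]$, and so is its partial sum of degree $K/4$. This proves the approximation claim.

Next split $g=g_1+g_2$, where $g_2=g\mathbf 1_E$. Since $|g_1|\lesssim1$, Cauchy–Schwarz gives $\sum_{\nu\ne0}|\hat g_{1,\nu}|/|\nu|\lesssim1$.

The function $g_2$ is odd and $O(1/\eta)$, and $|\sin2\pi\nu t|\le2\pi|\nu|\eta$ on $E$. Hence $|\hat g_{2,\nu}|\lesssim|\nu|\eta$, and the terms with $|\nu|\le1/\eta$ contribute $O(1)$. By Cauchy–Schwarz, the remaining terms contribute $\lesssim\eta^{1/2}\|g_2\|_{L^2}\lesssim1$. ∎

## D PROOF OF LEMMA 4.3

Put $y_f=\int\sigma(t)f(t)\,dt$ and $V_f=\int\sin(2\pi t^{(1)})f(t)\,dt$. Then $\beta=2\mathbb E[y_f^{(1)}V_f]$. By Lemma 4.1, $y_f\to\mu(f)$ uniformly in $f$. The coefficient of $\sin2\pi t$ in the sine series of $t$ is $1/\pi$, and distinct modes are uncorrelated. Therefore
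$$\beta\to\frac2\pi\mathbb EV_f^2=\frac{\alpha_{\mathbf e_1}}\pi>0.$$

Let $m=\nu\mathbf e_l$. Reflection symmetry shows that the right side of (4) is parallel to $\mathbf e_l$, and that $\gamma_{-m}=\gamma_m$. For $\nu>0$, reflecting coordinate $l$ gives
$$\sum_{k\in\mathcal B}k^{(l)}\frac{a_{k+m}^2}{a_k^2}=\sum_{k\in\mathcal B,\ k^{(l)}>0}k^{(l)}\,\frac{a_{k+m}^2-a_{k-m}^2}{a_k^2}\le0,$$
because $v$ is nonincreasing. By Lemma 2.2(3), replacing $a^2$ with $\alpha$ makes a negligible change. Thus $\gamma_m\ge\frac12$.

Since $g$ is real and odd, $\hat g_\nu/(\mathrm i\nu)$ is real and even in $\nu$. The bound on the coefficients follows from Lemma 4.1(2). ∎

## E PROOF OF PROPOSITION 4.4

Write $\xi=Z_J$ and $H=(N/D)^{1/2}$. Fix $m\in\mathcal M$ and abbreviate $T=T_m$. An argument $f$ denotes integration, so that $T(t,f)=\int T(t,t')f(t')\,dt'$, and similarly for $T(f,t)$ and $T(f,f)$. The first two are linear functions of $\xi$, and the last is a quadratic form in $\xi$. All estimates below are uniform in $m,t,\theta,r$ and the groups.

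We have $|\mathcal B|\asymp D$, and $\alpha_k\asymp1/N$ on shell $J$. Hence
$$|T|\lesssim N,\qquad\|T(t,\cdot)\|_{L^2(Q)}+\|T(\cdot,t)\|_{L^2(Q)}\lesssim N/\sqrt D.\tag{7}$$
For each fixed $q$, we also have
$$\|\xi(t)\|_q\lesssim H^{-1},\qquad\|T(t,f)\|_q+\|T(f,t)\|_q\lesssim H,\qquad\|T(f,f)-\delta_m\|_q\lesssim D^{-1/2}.\tag{8}$$

By Lemma 2.2(1) and (T2), it suffices to check (8) under $\Gamma$ with $q=2$. The linear bounds follow from orthogonality. The quadratic form is
$$T(f,f)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\frac{\hat Z_{k+m}\overline{\hat Z_k}}{\alpha_k}.$$
Its $\Gamma$-mean differs negligibly from $\delta_m$. Each summand has bounded variance and is independent of all but boundedly many others. Its variance is therefore $O(1/D)$.

**Lemma E.1.** *For each $q$, $\|U_m\|_q\lesssim D^{-1/2}$. For fixed $A$, the event $|y|^2+W\ge\frac1{16}$ has negligible probability. Both statements hold under truthful reporting, and also conditionally on one agent having type $\theta$ and reporting $r$.*

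*Proof.* Put $S(t)=n^{-1}\sum_{j\in G_4}T(t,\theta_j)$. Apply the second bound in (T3) conditionally on $f$. With (7) and (8), it gives
$$\|S(t)\|_q\lesssim H+N^{-1/2}\cdot N/\sqrt D+1\lesssim H.\tag{9}$$

Under truthful reporting, $U_m+\delta_m=n^{-1}\sum_{i\in G_3}S(\theta_i)$. Its conditional mean, given $f$ and the types in $G_4$, is $n^{-1}\sum_{j\in G_4}T(f,\theta_j)$. By the first bound in (T3), (9) and $f\le\frac32$, the difference has $L^q$ norm $\lesssim H/\sqrt N=D^{-1/2}$. In the same way, this conditional mean is within $O(D^{-1/2})$ of $T(f,f)$ in $L^q$. Now use (8).

Replacing the report of $i\in G_3$ by $r$ changes $U_m$ by $(S(r)-S(\theta_i))/n$, which has norm $O(H/N)$. The case $i\in G_4$ is symmetric. Conditioning on $\theta_i=\theta$ multiplies the law of $(f,\theta_{-i})$ by $f(\theta)\le\frac32$. This proves the moment bounds.

It follows that $\|W\|_q\lesssim A^2/D$ for every $q$, so $W\ge\frac1{32}$ has negligible probability. Given $f$, the mean of $y$ is within $o(1)$ of $\mu(f)$, and $|\mu(f)|^2\le\frac1{48}$. By Hoeffding's inequality, $|y|^2\ge\frac1{32}$ has negligible probability. ∎

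Given the reports and groups, the expected loss of type $\theta$ in Step 2 is
$$\ell+\big(1-\zeta(|y|^2+W)\big)\big(|\theta|^2-\ell\big),\qquad\text{where }\ \ell=|\theta-y|^2+2(\theta^{(1)}-y^{(1)})VU+W.$$
We compute the contribution of each term to $\Lambda(\theta,r)$, dropping parts that do not depend on $r$. The agent belongs to each group with probability $n/N$, so each of his four roles has weight $n$ in $\Lambda$.

**i) The term $|\theta-y|^2$.** Only the role in $G_1$ matters. Let $y'$ be $y$ with the agent's summand deleted. The contribution is
$$-2\big(\theta-\mathbb E[y'\mid\theta]\big)\cdot\sigma(r)+|\sigma(r)|^2/n.$$
This is a bounded trigonometric polynomial in $r$ of degree at most $K/4$. Its gradient at $r=\theta$ has $l$-th coordinate $g(\theta^{(l)})$.

**ii) The term $2(\theta^{(1)}-y^{(1)})VU$.** Given $f$, the four groups are independent. The means $y_f$ and $V_f$ from Appendix D depend only on shells below $J$. The conditional mean
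$$U_f=\sum_mc_m\big(T_m(f,f)-\delta_m\big)$$
is an even function of $\xi$ with $\mathbb E_\Pi U_f=0$. For any bounded function $Y$ of the other shells, Lemma 2.2(2) therefore gives
$$\mathbb E[f(\theta)YU_f]=\mathbb E[(f-\xi)(\theta)Y]\,\mathbb EU_f+\mathbb EY\,\mathbb E[\xi(\theta)U_f]=0.$$
So the roles in $G_1$ and $G_2$ contribute nothing.

For the roles in $G_3$ and $G_4$, put $Y=2(\theta^{(1)}-y_f^{(1)})V_f$. Then $\mathbb EY=-\beta$ for every $\theta$. These roles contribute
$$\sum_mc_m\,\mathbb E\big[f(\theta)Y\big(T_m(r,f)+T_m(f,r)\big)\big].$$
The last factor is linear in $\xi$, so only the part $\xi(\theta)$ of $f(\theta)$ survives. The contribution equals $-\beta\sum_mc_mP_m(\theta,r)$, where
$$P_m(\theta,r)=\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\Big[\phi_{-k-m}(r)\phi_k(\theta)+\frac{\alpha_{k+m}}{\alpha_k}\phi_{-k-m}(\theta)\phi_k(r)\Big].$$

We have $P_0=2\kappa(r-\theta)$, which gives the main term of the proposition. By Lemma 4.3, the terms with $m\ne0$ sum to a trigonometric polynomial of degree at most $2K$, bounded independently of $A$.

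Since $\sum_{k\in\mathcal B}k=0$, we have $\nabla\kappa(0)=0$. For $m\ne0$, equation (4) gives
$$\nabla_rP_m(\theta,r)\big|_{r=\theta}=-2\pi\mathrm i\,\gamma_mm\,\phi_{-m}(\theta).$$
By (5), the gradient of this whole contribution at $r=\theta$ has $l$-th coordinate
$$-\sum_{0<|\nu|\le K/4}\hat g_\nu\phi_\nu(\theta^{(l)}).$$
By Lemma 4.1(2), it cancels the gradient in i) up to a function that is negligible in $C^1(Q)$.

**iii) The term $W$.** Translating all reports multiplies $U_m$ by a number of modulus one. Negating all reports conjugates it. So $W$ is invariant under both operations, as is the prior. Its contribution is therefore an even function of $r-\theta$, and its gradient at $r=\theta$ is exactly zero.

This contribution is a trigonometric polynomial in $r$ of degree at most $4K$. We show that it lies within $O(A^2D^{-1/2})$ of a quantity independent of $r$.

For an agent in $G_3$, write $U_m=U'+S(r)/n$, where $U'$ omits his summand. The part of his weighted contribution to $|U_m|^2$ that depends on $r$ is
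$$2\operatorname{Re}\mathbb E[f(\theta)\overline{U'}S(r)]+\frac1n\mathbb E[f(\theta)|S(r)|^2].$$
The second term is $O(1/D)$ by (9). For the first, separating equal and distinct indices in $G_4$ gives
$$\mathbb E[\overline{U'}S(r)\mid f]=\Big[(1-\tfrac1n)^2\,\overline{T(f,f)}-\delta_m\Big]T(r,f)+\frac{n-1}{n^2}\int\overline{T(f,t)}\,T(r,t)f(t)\,dt.\tag{10}$$
Multiply by $f(\theta)$ and take expectations.

The first summand of (10) is an odd function of $\xi$. Thus $f(\theta)$ may be replaced by $\xi(\theta)$. Hölder's inequality and (8) bound the result by a constant times $H^{-1}D^{-1/2}H=D^{-1/2}$.

In the second summand, $T(f,t)$ is odd in $\xi$. The part of $f(\theta)f(t)$ that is odd in $\xi$ equals
$$(f-\xi)(\theta)\,\xi(t)+\xi(\theta)\,(f-\xi)(t),$$
which has $L^2$ norm $O(1/H)$. Hence $|\mathbb E[f(\theta)f(t)\overline{T(f,t)}]|\lesssim1$. By (7), this summand contributes $\lesssim N^{-1}\int|T(r,t)|\,dt\lesssim D^{-1/2}$.

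The role in $G_4$ is treated identically, with the arguments of $T$ exchanged. Summing over $m$ and using $\sum_m|c_m|\lesssim A$ proves the claim. For $N\ge N_0(A)$, the resulting bound is at most $1$.

**iv) The cutoff term.** This term is smooth in $\theta$ and in all reports, and periodic in the reports. It and its derivatives of order at most two are bounded by a fixed power of $N$. They vanish unless $|y|^2+W\ge\frac1{16}$.

Given $\theta_i=\theta$, the law of $(\theta_j-\theta)_{j\ne i}$ modulo $\mathbb Z^d$ does not depend on $\theta$, by translation invariance. Write the other reports as $\theta$ plus these differences, and differentiate under the expectation. Lemma E.1 shows that the contribution is negligible in $C^2$, jointly in $(\theta,r)$.

Let $R$ collect i), the terms with $m\ne0$ in ii), the part of iii) bounded above, and iv). Then $R$ is bounded independently of $A$. Applying (T1) twice to the first three parts gives the bound on $\nabla_r^2R$. The four gradient computations show that $b$ is negligible in $C^1(Q)$. ∎

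## F PROOF OF PROPOSITION 4.5

We first note that for some $c_1>0$,
$$1-\kappa(u)\ge c_1\min\{1,K^2|u|^2\},\qquad u\in Q.\tag{11}$$
Indeed, put $K'=K/4$. The function $\kappa$ is a product of one-variable factors, each of modulus at most
$$k(t)=\Big|\frac{\sin\pi K't}{K'\sin\pi t}\Big|\le1.$$
For $1/K'\le|t|\le\frac12$, we have $k(t)\le\frac12$. For $|t|\le1/K'$, we have
$$1-k(t)^2=\frac2{K'^2}\sum_{j,j'=1}^{K'}\sin^2\big(\pi(j-j')t\big)\gtrsim K^2t^2.$$
Applying these bounds to the largest coordinate of $u$ proves (11).

Fix $\theta,r\in Q$, and let $u\in Q$ be a shortest representative of $r-\theta$ modulo $\mathbb Z^d$. Since $\nabla\kappa(0)=0$, we have $\nabla_rR(\theta,\theta)=b(\theta)$. Use Taylor's theorem when $K|u|\le1$. Otherwise use the bound on $R$ and the negligibility of $b$. In both cases,
$$|R(\theta,r)-R(\theta,\theta)-b(\theta)\cdot u|\le(2C_0+1)\min\{1,K^2|u|^2\}.$$
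Choose the constant $A$ so that $2\beta Ac_1\ge2C_0+1$ for all large $N$. Then
$$\Lambda(\theta,r)-\Lambda(\theta,\theta)\ge b(\theta)\cdot u.\tag{12}$$

Step 3 uses a given agent's report with probability $N^{-2}$. Its second lottery gives him expected loss $|\theta|^2+\frac1{16}+2(r-\theta)\cdot b^*(r)$. Therefore $N$ times his total increase in loss from reporting $r$ is
$$\Big(1-\frac1N\Big)\Big[\Lambda(\theta,r)-\Lambda(\theta,\theta)-b(r)\cdot(r-\theta)\Big]+\frac{|r-\theta|^2}{2N}.$$

By (12), the bracket is at least $b(\theta)\cdot u-b(r)\cdot(r-\theta)$. If $u=r-\theta$, this is at least $-\mathrm{Lip}(b)\,|r-\theta|^2$. If $u\ne r-\theta$, then $|r-\theta|\ge\frac12$, and it is at least $-4\|b\|_\infty|r-\theta|^2$. Since $b$ is negligible in $C^1(Q)$, the displayed expression is at least $|r-\theta|^2/(4N)$. ∎

## G PROOF OF PROPOSITION 5.1

Step 3 and the cutoff contribute $O(1/N)$ to $\mathcal E$, by Lemma E.1. In the remaining case, $|x-\mu|^2\le2|y-\mu|^2+2W$.

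Lemma E.1 gives $\mathbb EW\lesssim A^2/D$. Orthogonality of the modes and Lemma 4.1(1) give
$$\mathbb E|y-\mu|^2\lesssim\frac1N+\sum_{\nu\ne0}\alpha_{\nu\mathbf e_1}|\hat\sigma_\nu-\widehat{\mathrm{id}}_\nu|^2\lesssim\frac1D.$$
Since $A$ is a constant, $\mathcal E\lesssim1/D$. ∎

## H PROOF OF LEMMA 5.2

Let $I=\{k\ne0:a_k^2\ge1/N\}$. Split $h=h'+h''$, where $h'$ contains the frequencies in $I$. Since $F$ is Lipschitz on $Q$,
$$\mathbb E_\Pi\Psi_F^2\le\mathbb E|F(x)-F(\mu)|^2\lesssim\mathcal E.\tag{13}$$

**i) High frequencies.** Given $f$, the variables $h''(\theta_i)/f(\theta_i)$ are independent and centered, with variance at most $2\int(h'')^2$. The product rule gives
$$\partial_{h''}\Phi_F=\mathbb E\Big[\big(F(x)-F(\mu)\big)\sum_i\frac{h''(\theta_i)}{f(\theta_i)}\ \Big|\ f\Big].$$
Also $|\partial_{h''}(F\circ\mu)|\lesssim\|h''\|_{L^2}$. By Cauchy–Schwarz, (13) and Lemma 2.2(1),
$$|\mathbb E_\Pi\partial_{h''}\Psi_F|^2\lesssim(N\mathcal E+1)\sum_{k\notin I}\mathbb E_\Gamma|\hat h_k|^2\le(\mathcal E+1/N)\,\mathcal I(h).$$

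**ii) Low frequencies.** Use the real orthonormal sine and cosine basis for the frequencies in $I$, and divide each coordinate by its $a_k$. The corresponding part of $Z$ becomes a standard Gaussian vector $z$ under $\Gamma$. The direction $h'$ becomes a vector $u$, affine in $Z$, with
$$\partial_{h'}\Psi_F=u\cdot\nabla_z\Psi_F,\qquad\mathbb E_\Gamma|u|^2=\sum_{k\in I}a_k^{-2}\,\mathbb E_\Gamma|\hat h_k|^2\le\mathcal I(h).$$

With the other coefficients fixed, $\Omega$ is Lipschitz and compactly supported in $z$, and $\Psi_F$ is a polynomial. Integration by parts gives
$$\mathbb E_\Gamma[\Omega^2\,u\cdot\nabla_z\Psi_F]=\mathbb E_\Gamma\big[\Omega\Psi_F\,(\Omega\,\Xi-2u\cdot\nabla_z\Omega)\big],\qquad\Xi=z\cdot u-\operatorname{div}_zu.\tag{14}$$
Further Gaussian integration by parts gives
$$\mathbb E_\Gamma\Xi^2=\mathbb E_\Gamma|u|^2+\mathbb E_\Gamma\operatorname{tr}\big((\nabla_zu)^2\big)\le2\,\mathbb E_\Gamma|u|^2.$$
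The inequality holds because each coordinate of $u$ is affine in independent standard Gaussians, so its squared gradient is at most its second moment.

Let $h_j'$ be the part of $h'$ in shell $j$. Almost everywhere,
$$|u\cdot\nabla_z\Omega|\le\sum_j8(j+1)^2\|h'_j\|_\infty\,\mathbf 1\big\{4(j+1)^2\|Z_j\|_\infty\ge\tfrac12\big\}.$$
Bounding $\|h_j'\|_\infty$ by the sum of the moduli of its coefficients shows that its $L^4(\Gamma)$ norm is $\lesssim2^{jd}$, by (T2). Hölder's inequality and Lemma 2.2(3) then show that $u\cdot\nabla_z\Omega$ is bounded in $L^2(\Gamma)$, uniformly in $N$.

Apply Cauchy–Schwarz to (14), using $\Omega\le1$ and (13). This gives $|\mathbb E_\Pi\partial_{h'}\Psi_F|^2\lesssim\mathcal E\,\mathcal I(h)$. Combining i) and ii) proves the lemma. ∎

## I PROOFS OF PROPOSITIONS 5.3 AND 3.2

Let $\psi$ be a smooth density, compactly supported in the interior of $Q$, with mean $\frac38\mathbf e_1$. Choose a nonzero smooth $\rho:Q\to[0,1]$ supported in a small ball around $\frac14\mathbf e_1$, such that on its support
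$$(\theta-\mu)\cdot(\tfrac38\mathbf e_1-\theta)\ge\tfrac1{100}\qquad\text{whenever }|\mu|^2\le\tfrac1{48}.$$
This is possible because $(\frac14-48^{-1/2})/8>\frac1{100}$. Consider the following deviation: with probability $\rho(\theta)$, type $\theta$ reports an independent draw from $\psi$.

Write $|\theta-x|^2=|\theta|^2+\sum_{(\tau,F)}\tau(\theta)F(x)$. The sum runs over the $2d$ pairs $(1,(x^{(l)})^2)$ and $(\theta^{(l)},-2x^{(l)})$. Put
$$h_\tau=\psi\int\tau\rho f-\tau\rho f,$$
which has integral zero. Given $f$, the sum over agents of their increases in loss from deviating unilaterally is $\sum_{(\tau,F)}\partial_{h_\tau}\Phi_F$, by the product rule. Truthfulness makes its expectation nonnegative.

On the other hand, for $\Pi$-almost every $f$,
$$\sum_{(\tau,F)}\partial_{h_\tau}(F\circ\mu)=-2\int\rho(\theta)f(\theta)\,(\theta-\mu(f))\cdot(\tfrac38\mathbf e_1-\theta)\,d\theta\le-\frac1{100}\int\rho.$$
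Subtracting gives
$$\sum_{(\tau,F)}\mathbb E_\Pi\,\partial_{h_\tau}\Psi_F\ge\frac1{100}\int\rho>0.\tag{15}$$

**i) All truthful mechanisms.** Set $a_0=1$. By (2), $a_{k'}^2\lesssim(1+|k-k'|)^{2s'+d}a_k^2$. The Fourier coefficients of $\psi$ and $\tau\rho$ decay faster than any power. Therefore
$$\mathbb E_\Gamma|\hat h_{\tau,k}|^2\lesssim|\hat\psi_k|^2+\sum_{k'}|\widehat{\tau\rho}_{k-k'}|^2a_{k'}^2\lesssim a_k^2.$$
By (3),
$$\mathcal I(h_\tau)\lesssim1+\sum_{k\ne0}\min\{Na_k^2,1\}\lesssim D.$$
Lemma 5.2 and (15) give $\mathcal E+1/N\gtrsim1/D$. Since $D=o(N)$, we conclude that $\mathcal E\gtrsim1/D$.

**ii) Coordinate-wise mechanisms.** If $F$ depends only on $x^{(l)}$, then $\partial_h\Psi_F$ depends on $h$ only through its $l$-th marginal. We may therefore replace $h_\tau$ in (15) by its part with frequencies on the $l$-th axis. For this part, (2) and (3) give
$$\mathcal I\lesssim1+\sum_{\nu\ge1}\min\{Nv(\nu),1\}\lesssim K.$$
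Hence $\mathcal E\gtrsim1/K=D^{-1/d}$. This completes the proof of Proposition 5.3.

**iii) Prior-free mechanisms.** Truthfulness now holds conditionally on $f$, so the deviation may depend on $f$. Use the probability $\rho(\theta)/(2f(\theta))\le1$ in place of $\rho(\theta)$. The same calculation gives (15), with
$$h_\tau=\tfrac12\Big(\psi\int\tau\rho-\tau\rho\Big).$$
This is a fixed smooth periodic function, and $a_k^{-2}$ grows polynomially. So $\mathcal I(h_\tau)\lesssim1$, and Lemma 5.2 gives $\mathcal E+1/N\gtrsim1$. Together with (1), this proves Proposition 3.2. ∎

## J PROOF OF PROPOSITION 6.1

Let the prior density be $\Omega_0^2$, and let $G>0$ be the expectation in (6). Put
$$\Phi(p)=\mathbb E[|t_a-x|^2\mid p],\qquad\Psi(p)=\Phi(p)-|t_a-\mu(p)|^2.$$
Both are polynomials in $p$, and $\mathbb E\Psi^2\lesssim\mathcal E$. Let $\partial$ be the derivative in the direction that moves mass from type $a$ to type $a'$.

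Summing over agents the constraint that type $a$ does not gain by reporting $a'$ gives $\mathbb E[p_a\,\partial\Phi]\ge0$. Also $\mathbb E[p_a\,\partial|t_a-\mu|^2]=-2G$. Since $\Omega_0$ vanishes on the boundary and $\partial p_a=-1$, integration by parts yields
$$2G\le\mathbb E[p_a\,\partial\Psi]=\int\Psi\,\Omega_0\,(\Omega_0-2p_a\,\partial\Omega_0)\,dp\lesssim\sqrt{\mathcal E}.$$
The last step is Cauchy–Schwarz, and its constant does not depend on $N$ or on the mechanism. ∎
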